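# A Short Proof of the Oracle Inequality for Adaptive Signal Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract**

Harchaoui, Juditsky, Nemirovski and Ostrovsky (2015) showed that a convex program recovers a noisy signal at a point nearly as well as an unknown time-invariant linear filter. We give a simpler proof of their theorem, for the same estimator and with the same constants. One convolution identity compares the adaptive estimate directly with the oracle estimate, so neither the bias nor the stochastic error of the data-driven filter has to be bounded. As a complement, we apply the identity to a modified program and attain their lower bound up to a constant factor.

**Keywords:** adaptive estimation, oracle inequalities, linear filters, convex optimization

## 1. Introduction

A deterministic complex signal $x=(x_\tau)_{\tau\in\mathbb Z}$ is observed in noise,
$$
y_\tau=x_\tau+\sigma\zeta_\tau, \tag{1}
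$$
where the real and imaginary parts of all the $\zeta_\tau$ are independent $\mathcal N(0,1)$ variables. The task is to estimate $x_t$ from nearby observations. We are told only that some time-invariant linear filter, the *oracle*, works well around $t$.

The idea of fitting such a filter by convex optimization goes back to Nemirovski (1992) and Goldenshluger and Nemirovski (1997). Juditsky and Nemirovski (2009) proved a general oracle inequality for it. The version studied here is Theorem 5 of Harchaoui et al. (2015), and the analysis in Ostrovskii and Harchaoui (2018) follows that paper. Least-squares variants have better guarantees when the signal is also close to a shift-invariant subspace of small dimension (Ostrovsky et al., 2016; Ostrovskii et al., 2018; Ostrovskii, 2024).

The proofs of the theorem known to us split the error of the fitted filter into a bias and a stochastic term. Both need care, because the filter depends on the noise. This suggests a question.

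> *Can the accuracy of the adaptive estimate be established without examining its bias or its stochastic error?*

We show that it can. Any two filters with small spectral norm and small residual produce nearly the same estimate, whatever the data are. It is therefore enough to analyze the oracle, which is deterministic. This proves the theorem at full strength (Theorem 3), and the same lines cover prediction. Section 4, which the main proof does not use, applies the argument to the gap between the known upper and lower bounds.

Comparing two kernel estimates through the convolution of their kernels is the device of Goldenshluger and Lepski (2008, 2011). Our observation is that the constraints of the convex program already bound their comparison statistics. The auto-convolution of the oracle, which we also use, is due to Nemirovski (1992).

## 2. Problem statement

All the procedures commute with time shifts, so we take $t=0$.

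**Linear estimators.** Let $\mathbb C_T(\mathbb Z)$ be the space of complex sequences supported on $\{-T,\dots,T\}$. A filter $q\in\mathbb C_T(\mathbb Z)$ acts by convolution, $[q*v]_s=\sum_\tau q_\tau v_{s-\tau}$. We write $q(z)=\sum_\tau q_\tau z^\tau$, and $1$ stands for the identity filter. The norms $\|q\|_p$ are those of the coefficient sequence.

**Fourier transform.** Put $n=2T+1$ and let $\Gamma$ be the set of $n$-th roots of unity. For $\mu\in\Gamma$, define $k^\mu\in\mathbb C_T(\mathbb Z)$ by $k^\mu_\tau=\mu^{-\tau}/n$ for $|\tau|\le T$. Then $\|k^\mu\|_1=1$ and $\|k^\mu\|_2=n^{-1/2}$. For $q\in\mathbb C_T(\mathbb Z)$, the inversion and Parseval formulas read
$$
q=\sum_{\mu\in\Gamma}q(\mu)\,k^\mu,\qquad \sum_{\mu\in\Gamma}|q(\mu)|^2=n\|q\|_2^2. \tag{2}
$$

**Spectral domain norms.** For a filter $q\in\mathbb C_T(\mathbb Z)$ and any sequence $v$, set
$$
N(q)=\sum_{\mu\in\Gamma}|q(\mu)|,\qquad M(v)=\max_{\mu\in\Gamma}\big|[k^\mu*v]_0\big|. \tag{3}
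$$
In the notation of Harchaoui et al. (2015), $N(q)=\sqrt n\,\|q\|^*_{T,1}$ and $M(v)=\|v\|^*_{T,\infty}/\sqrt n$. The inversion formula and the triangle inequality give
$$
|[q*v]_0|\le N(q)M(v),\qquad \|q\|_1\le N(q),\qquad \|q\|_2\le N(q)/\sqrt n. \tag{4}
$$

### 2.1. Simple signals

**Definition 1** (Harchaoui et al., 2015) *Let $\rho\ge1$ and $\theta\ge0$. A signal $x$ is simple, written $x\in\mathcal S_{L,T_*}(\theta,\rho)$, if some $\phi\in\mathbb C_{T_*}(\mathbb Z)$ satisfies*
$$
\|\phi\|_2\le\frac{\rho}{\sqrt{2T_*+1}},\qquad \max_{|\tau|\le L}|x_\tau-[\phi*x]_\tau|\le\frac{\sigma\theta\rho}{\sqrt{2T_*+1}}. \tag{5}
$$

## 3. Adaptive recovery procedures

The following is the procedure of Harchaoui et al. (2015), written in the norms (3).

**Algorithm A1.** Given $T\ge1$, $\vartheta\ge0$ and $\kappa>0$, put
$$
b(r)=\vartheta+\frac{\sigma\kappa(1+r)}{\sqrt n}.
$$
Find an optimal solution $(\widehat\varphi,\widehat r)$ of
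$$
\min\big\{r:\ \psi\in\mathbb C_T(\mathbb Z),\ \ N(\psi)\le r,\ \ M(y-\psi*y)\le b(r)\big\}, \tag{6}
$$
and return $\widehat x=[\widehat\varphi*y]_0$.

The pair $(1,n)$ is feasible, so an optimal solution exists by compactness. The bounds below hold for every optimal solution.

**Idea.** Since convolution is commutative, any two filters satisfy
$$
\psi*y-\varphi*y=\psi*(y-\varphi*y)-\varphi*(y-\psi*y). \tag{7}
$$
Each term on the right is one filter applied to the observed residual of the other. By (4), it is bounded by a product of the two quantities that (6) constrains. Hence, once the oracle is feasible, the adaptive estimate must be close to the oracle estimate.

### 3.1. Accuracy bounds for adaptive recovery

The next two statements are Proposition 4 and Theorem 5 of Harchaoui et al. (2015). Their complete proofs are in Appendices A.1 and A.2.

**Proposition 2** *Suppose that some $\varphi\in\mathbb C_T(\mathbb Z)$ satisfies*
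$$
N(\varphi)\le\varrho,\qquad \max_{|\tau|\le T}|x_\tau-[\varphi*x]_\tau|\le\vartheta. \tag{8}
$$
*Run Algorithm A1 with $\kappa=2\sqrt{\ln n}+u$, where $u>0$. Then, with probability at least $1-e^{-u^2/2}$,*
$$
|x_0-\widehat x|\le(1+2\varrho)\,b(\varrho). \tag{9}
$$

**Theorem 3** *Let $T_*\ge1$, $x\in\mathcal S_{3T_*,T_*}(\theta,\rho)$ and $u>0$. Run Algorithm A1 with*
$$
T=2T_*,\qquad \vartheta=\frac{\sigma\theta\rho(1+\rho)}{\sqrt{2T_*+1}},\qquad \kappa=2\sqrt{\ln[4T_*+1]}+u.
$$
*Then, with probability at least $1-e^{-u^2/2}$,*
$$
|x_0-\widehat x|\le(1+4\rho^2)\left[\big(2\sqrt{\ln[4T_*+1]}+u\big)\frac{\sigma(1+2\rho^2)}{\sqrt{4T_*+1}}+\frac{\sigma\theta\rho(1+\rho)}{\sqrt{2T_*+1}}\right].
$$

**Remark (what is simpler).** The original proof also uses commutativity, but applies it to the unobserved signal. It rests on the decomposition
$$
x-\widehat\varphi*y=(1-\widehat\varphi)*(1-\varphi)*x+\varphi*(1-\widehat\varphi)*x-\sigma\,\widehat\varphi*\zeta .
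$$
The program controls $(1-\widehat\varphi)*y$, whereas this formula requires $(1-\widehat\varphi)*x$. That proof therefore needs:

- a bound on the noise spectrum over all shifts of the window, strong enough to handle filters that depend on the noise (their (23));
- a transfer of the fitted residual from $y$ to $x$ (their (25));
- a separate estimate for each of the three terms above (their (26)–(28)).

Identity (7) removes all of these steps. We keep the feasibility check for the oracle, which now takes a union bound over $n+1$ fixed Gaussian variables, and the auto-convolution. The fitted filter is never applied to $x$ or to $\zeta$ separately.

### 3.2. Predictive estimation

Fix integers $T,h\ge0$. Replace the support $\{-T,\dots,T\}$ of the filters, including the $k^\mu$, by $W=\{h,\dots,h+T\}$, and put $n=T+1$. Program (6) then becomes Algorithm A3 of Harchaoui et al. (2015), and we recover their Proposition 9.

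**Proposition 4** *Suppose that a filter $\varphi$ supported on $W$ satisfies $N(\varphi)\le\varrho$ and $|x_\tau-[\varphi*x]_\tau|\le\vartheta$ for $-T-h\le\tau\le0$. With $\kappa=2\sqrt{\ln[T+h+1]}+u$ and $u>0$, the bound (9) holds with probability at least $1-e^{-u^2/2}$.*

## 4. The price of adaptation: discussion

For bounded $\theta$, Theorem 3 gives an error of order $\sigma\rho^4\sqrt{\ln T_*/T_*}$. Theorem 2 of Harchaoui et al. (2015) gives the following lower bound. If $L\ge1$, $T_*\ge2$ and $1\le\rho\le T_*^\gamma$ with $\gamma<1/4$, then every estimate $\widetilde x$ satisfies
$$
\sup_{x\in\mathcal S_{L,T_*}(0,\rho)}P\left(|\widetilde x-x_0|\ge c\,\sigma\rho^2\sqrt{\frac{(1-4\gamma)\ln T_*}{L+T_*}}\right)\ge\frac18, \tag{10}
$$
where $c>0$ is an absolute constant. That paper and Juditsky and Nemirovski (2009) leave the correct power of $\rho$ open.

Identity (7) shows where to gain. It suffices to find an oracle whose residual contains little noise, and this holds if its frequency response is bounded. We construct such an oracle from a weighted Christoffel function. The construction adapts an idea of Ostrovskii (2024), who used the Christoffel function of a shift-invariant subspace to obtain reproducing filters with bounded spectrum. No subspace is assumed here.

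**Algorithm B.** Given $T_*\ge1$ and $\rho\ge1$, put $T=3T_*$ and $n=2T+1$, and define
$$
\Phi=\big\{\psi\in\mathbb C_T(\mathbb Z):\ N(\psi)\le6\rho^2,\ \ \|\psi\|_2\le5\rho/\sqrt n\big\},
$$
$$
R(\psi)=\min_{v\in\mathbb C_T(\mathbb Z)}\Big\{6\rho^2M(y-\psi*y-v)+\frac{5\rho}{\sqrt n}\|v\|_2\Big\}.
$$
Let $\widehat\varphi$ minimize $R$ over $\Phi$, and return $\widehat x=[\widehat\varphi*y]_0$. The joint minimization in $(\psi,v)$ is a second-order cone program.

**Theorem 5** *Let $x\in\mathcal S_{5T_*,T_*}(\theta,\rho)$ and $u>0$. With probability at least $1-e^{-u^2/2}$, the output of Algorithm B satisfies*
$$
|x_0-\widehat x|\le\frac{41\,\sigma\rho^2}{\sqrt{2T_*+1}}\Big(2\sqrt{\ln[6T_*+1]}+u+\theta\Big).
$$

For bounded $\theta$ and $u$ and fixed $\gamma$, this matches (10) with $L=5T_*$ up to a constant factor. Theorem 5 concerns a different estimator and needs $L=5T_*$ rather than $3T_*$, so it complements Theorem 3 without replacing it. The lower bound (10) is quoted only for this comparison.

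## Appendix A. Proofs

### A.1. Proof of Proposition 2

**1°. The oracle is accurate and feasible.** For a fixed filter $a\ne0$, the variable $|[a*\zeta]_0|^2/\|a\|_2^2$ has the $\chi^2_2$ distribution, so it exceeds $\kappa^2$ with probability $e^{-\kappa^2/2}$. We have $(n+1)e^{-\kappa^2/2}\le(n+1)n^{-2}e^{-u^2/2}\le e^{-u^2/2}$. Thus, with probability at least $1-e^{-u^2/2}$,
$$
|[a*\zeta]_0|\le\kappa\|a\|_2\quad\text{for } a=\varphi\ \text{ and for all } a=k^\mu*(1-\varphi),\ \mu\in\Gamma. \tag{11}
$$
By (4), $\|\varphi\|_2\le\varrho/\sqrt n$ and $\|k^\mu*(1-\varphi)\|_2\le\|k^\mu\|_2\|1-\varphi\|_1\le(1+\varrho)/\sqrt n$. By (8) and $\|k^\mu\|_1=1$, also $M(x-\varphi*x)\le\vartheta$. Adding bias and noise, we get on the event (11)
$$
|x_0-[\varphi*y]_0|\le b(\varrho),\qquad M(y-\varphi*y)\le b(\varrho). \tag{12}
$$

**2°. Comparison.** By (12), the pair $(\varphi,\varrho)$ is feasible for (6), so $\widehat r\le\varrho$. Hence $N(\widehat\varphi)\le\varrho$ and $M(y-\widehat\varphi*y)\le b(\varrho)$. Now (7) and (4) give
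$$
|\widehat x-[\varphi*y]_0|\le N(\widehat\varphi)\,M(y-\varphi*y)+N(\varphi)\,M(y-\widehat\varphi*y)\le2\varrho\,b(\varrho).
$$
Adding the first inequality of (12) proves (9). ∎

### A.2. Proof of Theorem 3

Take $\phi$ from (5) and put $\varphi=\phi*\phi\in\mathbb C_T(\mathbb Z)$. By (2),
$$
N(\varphi)=\sum_{\mu\in\Gamma}|\phi(\mu)|^2=(4T_*+1)\|\phi\|_2^2\le2\rho^2.
$$
Next, $x-\varphi*x=(1+\phi)*(x-\phi*x)$, and $\|1+\phi\|_1\le1+\rho$ by Cauchy–Schwarz. Since (5) holds with $L=3T_*$, it follows that $|x_\tau-[\varphi*x]_\tau|\le\vartheta$ for $|\tau|\le2T_*$. Proposition 2 with $\varrho=2\rho^2$ is the claimed bound. ∎

### A.3. Proof of Proposition 4

Relations (2) and (4) hold for filters supported on any $n$ consecutive integers, and $M(v)$ now involves only the entries $v_\tau$ with $-T-h\le\tau\le-h$. So Appendix A.1 applies once the probability of (11) is checked. If $T+h\ge1$, the union bound works because $n+1\le(T+h+1)^2$. If $T=h=0$, all the variables in (11) are multiples of $\zeta_0$, and no union bound is needed. ∎

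### A.4. Proof of Theorem 5

Write $m=T_*$, so that $T=3m$ and $n=6m+1$. Take $\phi$ from (5), and put
$$
e=x-\phi*x,\qquad \beta=\frac{\sigma\theta\rho}{\sqrt{2m+1}},\qquad \kappa=2\sqrt{\ln n}+u.
$$
Then $|e_\tau|\le\beta$ for $|\tau|\le5m$. In steps 1° and 2° we view filters as functions on the unit circle, and $\int$ denotes the average over the circle.

**1°. A damping factor.** Let $w=1+|\phi|^2$, and let $p_0,\dots,p_m$ be an orthonormal basis of the polynomials of degree at most $m$ in $L^2(w)$. The function $g=\frac1{m+1}\sum_j|p_j|^2$ is a filter in $\mathbb C_m(\mathbb Z)$. We claim that
$$
\textstyle\int gw=1,\qquad 0\le g\le1,\qquad gw\le3. \tag{13}
$$
The first relation follows from orthonormality. For the others, fix $z$ on the circle and choose a unit vector $(c_j)$ such that $p=\sum_jc_jp_j$ satisfies $|p(z)|^2=(m+1)g(z)$. Then $\|p\|_2^2+\|\phi*p\|_2^2=\int|p|^2w=1$.

The filters $p$ and $\phi*p$ have at most $m+1$ and $3m+1$ nonzero coefficients. Cauchy–Schwarz therefore gives $g(z)\le\|p\|_2^2$ and $g(z)|\phi(z)|^2\le3\|\phi*p\|_2^2$. This proves (13).

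**2°. An oracle with bounded frequency response.** Define
$$
q=g(1+\phi),\qquad \varphi=1-q(1-\phi)=1-g+g\phi^2,\qquad f=1-g+g|\phi|^2.
$$
Then $q\in\mathbb C_{2m}(\mathbb Z)$ and $\varphi,f\in\mathbb C_T(\mathbb Z)$. By (13),
$$
|\varphi|\le f\le4,\qquad |1-\varphi|\le gw\le3,\qquad |q|^2\le2g^2w\le6.
$$
Also $\int(1-g)=\int g|\phi|^2$, so $\int f=2\int g|\phi|^2\le2\|\phi\|_2^2\le6\rho^2/n$. Hence
$$
N(\varphi)\le\sum_{\mu\in\Gamma}f(\mu)=n\int f\le6\rho^2,\qquad \|\varphi\|_2^2\le4\int f\le\frac{24\rho^2}{n},
$$
and $\varphi\in\Phi$.

Finally, $q-1=g\phi+(1-g)(-1)$, so $|q-1|^2\le f$ by convexity. This gives $\|q\|_1\le1+(n\int f)^{1/2}\le4\rho$.

**3°. Error and residual of the oracle.** The event (11) for this $\varphi$ has probability at least $1-e^{-u^2/2}$, and we work on it. Since $x-\varphi*x=q*e$,
$$
|x_0-[\varphi*y]_0|\le4\rho\beta+\frac{5\rho\sigma\kappa}{\sqrt n}.
$$
Let $v$ be the restriction of $q*e$ to $\{-T,\dots,T\}$. It depends only on the $e_\tau$ with $|\tau|\le5m$. Parseval's identity and $|q|^2\le6$ thus give $\|v\|_2^2\le6(10m+1)\beta^2\le10n\beta^2$.

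Likewise, $|1-\varphi|\le3$ gives $\|k^\mu*(1-\varphi)\|_2\le3/\sqrt n$. Consequently $M(y-\varphi*y-v)=\sigma M(\zeta-\varphi*\zeta)\le3\sigma\kappa/\sqrt n$, and
$$
R(\varphi)\le\frac{18\rho^2\sigma\kappa}{\sqrt n}+16\rho\beta.
$$

**4°. Comparison.** For $\psi,\psi'\in\Phi$, inequality (4) and Cauchy–Schwarz give $|[\psi'*(y-\psi*y)]_0|\le R(\psi)$. By (7),
$$
|\widehat x-[\varphi*y]_0|\le R(\varphi)+R(\widehat\varphi)\le2R(\varphi).
$$
Together with step 3° and $\rho\ge1$, this yields
$$
|x_0-\widehat x|\le36\rho\beta+\frac{41\rho^2\sigma\kappa}{\sqrt n}\le\frac{41\,\sigma\rho^2(\kappa+\theta)}{\sqrt{2T_*+1}}. \qquad ∎
$$
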